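\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Bd}{\mathcal{B}_d}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\tra}{{\rm tr}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{Sharp differentiability with respect to electrode positions in electrical impedance tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In electrical impedance tomography, the conductivity of a body is estimated from currents and voltages at surface electrodes. Gradient-based placement of the electrodes relies on the mixed derivative of the measurements with respect to the conductivity and the electrode boundaries. For the complete electrode model, this derivative has been available in one order of differentiation, for conductivities that are regular near the surface and perturbations that vanish there. This work removes all three restrictions. For bounded measurable, possibly complex and anisotropic conductivities in any dimension, the electrode shape derivative exists, is holomorphic in the conductivity, and commutes with conductivity derivatives of all orders. Its $j$th conductivity derivative changes by $O(t^\alpha|\log t|^j)$ when smooth electrodes are perturbed by an amount $t$. For real conductivities, $\alpha$ is the inverse square root of the contrast. An example shows that both the power and the logarithmic factor are optimal for every dimension, contrast and $j$.
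\end{abstract}

\begin{keywords}
Electrical impedance tomography, complete electrode model, shape derivative, measurable coefficients, optimal electrode locations
\end{keywords}

\begin{AMS}
35Q60, 35B65, 49Q12, 65N21
\end{AMS}

\section{Introduction}
\label{sec:intro}
The goal of {\em electrical impedance tomography} (EIT) is to estimate the conductivity $\sigma$ of a body from electrical measurements on its surface. The standard description of such measurements is the {\em complete electrode model} (CEM) \cite{Cheng89,Somersalo92}. Its current-to-voltage map $R(a,\sigma)$ depends on $\sigma$ and on the electrode boundaries, whose displacement is described by a vector field $a$. The derivative $\partial_aR$ is needed for correcting mismodeled electrodes, and $\partial_a\partial_\sigma R$ for choosing informative electrode positions.

The existence of $\partial_aR$ was proved for smooth conductivities by Dard\'e, Hakula, Hyv\"onen and Staboulis \cite{Darde12}; see also \cite[Theorem~2.1]{Hyvonen16}. Our starting point is \cite[Theorem~2.4]{Hyvonen14} by Hyv\"onen, Sepp\"anen and Staboulis. It states that $\partial_aR$ at $a=0$ is Fr\'echet differentiable with respect to $\sigma$ if $\sigma$ is of class $C^1$ near the boundary and its perturbations are supported at a fixed distance from the boundary. The design algorithm of \cite{Hyvonen14} needs the derivatives in the opposite order and uses perturbations that reach the boundary. Both gaps are pointed out in that paper.

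Later work has concentrated on the smoothened CEM \cite{Hyvonen17}, where the contact admittance does not jump at the electrode edges. The mixed derivative for that model is considered in \cite[Section~2.2]{Hyvonen24}, for conductivities that are Lipschitz near the boundary, again with interior perturbations and in one order only. The measurements are also known to depend smoothly on the conductivity and the contact admittance in the $L^\infty$ topology \cite{Darde21,Garde22}. This does not cover electrode movement in the CEM, because a moving characteristic function is not continuous in $L^\infty$.

In the present paper, the conductivity is only assumed to be bounded and elliptic, and its perturbations only bounded. The main result, Theorem~\ref{thm:main}, has two parts. First, every $\partial^j_\sigma R$ is continuously Fr\'echet differentiable in $(a,\sigma)$, the order of differentiation is immaterial, and the sampling formula of \cite{Hyvonen14} remains valid. Second, if $\sigma$ is real with eigenvalues in $[\sigma_-,\sigma_+]$, where $0<\sigma_-<\sigma_+$, then
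\begin{equation}
\label{eq:intro}
\|\partial_\sigma^j\partial_aR(a,\sigma)-\partial_\sigma^j\partial_aR(0,\sigma)\|\le C^{j+1}j!\,t^\alpha|\log t|^j,\qquad t=\|a\|_{C^1},\quad \alpha=\sqrt{\frac{\sigma_-}{\sigma_+}},
\end{equation}
for all $j\ge0$. There is a corresponding bound for complex conductivities. Theorem~\ref{thm:sharp} shows that the dependence on $t$ in \eqref{eq:intro} cannot be improved. In particular, a second shape derivative need not exist.

The main tool is an estimate for the energy of the potential in thin tubes around the electrode edges. In the plane, the exponent $\alpha$ and the use of Wirtinger's inequality go back to Piccinini and Spagnolo \cite{Piccinini72}. Weighted $L^2$ estimates with explicit constants are in the spirit of Koshelev \cite{Koshelev95}. In higher dimensions current can also flow along an edge, and we control this contribution by a Hardy inequality. An $L^p$ gradient bound of the type introduced by Meyers \cite{Meyers63} yields decay in tubes with the exponent $1-2/p$; see \cite{Agazzi26} for recent progress on the optimal range of $p$. Since Meyers' radial example excludes $p=2/(1-\alpha)$, such bounds only give exponents below $\alpha$. Our sharpness construction is built on the same radial example.

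Section~\ref{sec:CEM} introduces the model and proves the differentiability results. Their sharpness is established in Section~\ref{sec:sharp}. Section~\ref{sec:Bayes} applies them to Bayesian design criteria, and Section~\ref{sec:conc} concludes.

\section{Complete electrode model}
\label{sec:CEM}
We first formulate the forward problem with movable electrodes. We then study the potential near the electrode edges and, finally, differentiate the measurement map.

\subsection{Forward problem}
Let $\Omega\subset\R^n$, $n\ge2$, be a smooth bounded domain with exterior unit normal $\nu$. The electrodes $E_1,\dots,E_M$, $M\ge 2$, are nonempty connected open subsets of $\partial\Omega$ with smooth boundaries and disjoint closures, and $E=\cup E_m$. The contact impedances satisfy $\re z_m>0$. The exterior unit normal of $\partial E$ within $\partial\Omega$ is $\nu_{\partial E}$. If $n=2$, then $\partial E$ is a finite set with the counting measure, and all $C^k(\partial E)$ norms coincide.

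As in \cite{Darde12,Hyvonen14}, let $P_y$ be the local projection onto $\partial\Omega$ in the direction $\nu(y)$, and set
$$
\Bd=\{a\in C^1(\partial E,\R^n)\ |\ \|a\|_{C^1}<d\},\qquad X_a(y)=P_y(y+a(y)),\quad y\in\partial E .
$$
The radius $d\le 1/(2e)$ is small and depends only on $\Omega$ and $E$. The map $(y,\xi)\mapsto P_y(y+\xi)$ is smooth, so the $X_a$ are uniformly bi-Lipschitz $C^1$ embeddings close to the identity. The perturbed electrode $E_m^a$ is bounded by $X_a(\partial E_m)$ and agrees with $E_m$ away from $\partial E_m$.

Define the vector field $\omega_a$ on $\partial E$ by
$$
\xi\cdot\omega_a(y)={\rm Jac}\,X_a(y)\ \nu_{\partial E^a}(X_a(y))\cdot DP_y(y+a(y))\xi,\qquad \xi\in\R^n,
$$
where ${\rm Jac}$ is the tangential Jacobian. It is a smooth function of $(y,a(y),Da(y))$. Hence $\|\omega_a-\omega_b\|_{L^\infty}\le C\|a-b\|_{C^1}$, and $\omega_0=\nu_{\partial E}$. With $a_\tau=a+\tau(b-a)$, the transport formula for moving domains reads
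\begin{equation}
\label{eq:transport}
\int_{E_m^b}\Phi\dd S-\int_{E_m^a}\Phi\dd S=\int_0^1\!\!\int_{\partial E_m}\big((b-a)\cdot\omega_{a_\tau}\big)\,\Phi\circ X_{a_\tau}\dd s\dd\tau,\qquad \Phi\in C(\partial\Omega).
\end{equation}

The dot product is bilinear throughout. Let $K$ be the space of symmetric matrix fields in $L^\infty(\Omega,\C^{n\times n})$. The admissible conductivities form the open set $\Sigma$ of those $\sigma\in K$ for which $\re(\sigma\xi\cdot\bar\xi)\ge c|\xi|^2$ almost everywhere, for all $\xi\in\C^n$ and some $c>0$. Let $\C_\diamond^M$ be the space of vectors with zero sum, and $\mathbb H^1=H^1(\Omega)\oplus\C_\diamond^M$. Given a current pattern $I\in\C^M_\diamond$, the CEM asks for $\bu=(u,U)\in\mathbb H^1$ such that
\begin{equation}
\label{eq:cem}
B_{a}(\bu,\bv):=\int_\Omega\sigma\nabla u\cdot\nabla v\dd x+\sum_{m=1}^M\frac1{z_m}\int_{E^a_m}(U_m-u)(V_m-v)\dd S=I\cdot V
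\end{equation}
for all $\bv=(v,V)\in\mathbb H^1$. The form $B_a$ is symmetric and bounded, and $\re B_a(\bv,\bar\bv)\ge c\|\bv\|^2_{\mathbb H^1}$ \cite{Somersalo92}. This is uniform in $a$ because each $E_m^a$ contains a fixed open set. Thus \eqref{eq:cem} has a unique solution, and $\|\bu\|_{\mathbb H^1}\le C|I|$. Since $B_a$ is affine in $\sigma$, the solution is a holomorphic function of $\sigma\in\Sigma$. Its derivative $\bu'=(u',U')$ in the direction $\kappa\in K$ solves
\begin{equation}
\label{eq:lin}
B_a(\bu',\bv)=-\int_\Omega\kappa\nabla u\cdot\nabla v\dd x\qquad\text{for all }\bv\in\mathbb H^1 .
\end{equation}
The measurement map is $R(a,\sigma):I\mapsto U$. We write $\bu^a$ when the electrodes need to be specified, and a tilde refers to a second current pattern $\tilde I$.

For $0<\alpha<1$ and $\lambda>0$, let $\Sigma(\alpha,\lambda)$ consist of those $\sigma\in K$ that satisfy
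\begin{equation}
\label{eq:class}
\lambda|\xi|^2+\lambda^{-1}|\sigma\xi|^2\le(\alpha+\alpha^{-1})\,\re(\sigma\xi\cdot\bar\xi)\qquad\text{for all }\xi\in\C^n
\end{equation}
almost everywhere. Each of these classes is uniformly bounded and elliptic, and their union is $\Sigma$. For real $\sigma$, condition \eqref{eq:class} says exactly that the eigenvalues lie in $[\lambda\alpha,\lambda/\alpha]$, which gives the exponent in \eqref{eq:intro}.

Unless otherwise stated, constants depend only on $\Omega,E,z,\alpha,\lambda$, and on $N$ when a bound $\|a\|_{C^2}\le N$ is assumed. {\em They are uniform for $\alpha$ in compact subsets of $(0,1)$.} Replacing $\alpha$ by $\alpha-\eta$ increases $\alpha+\alpha^{-1}$ by at least $(\alpha^{-2}-1)\eta$. Consequently, there is $c>0$ such that
\begin{equation}
\label{eq:open}
\sigma\in\Sigma(\alpha,\lambda),\quad 0<\eta\le\alpha/2,\quad\|\kappa\|_{L^\infty}\le c\eta\quad\Longrightarrow\quad\sigma+\kappa\in\Sigma(\alpha-\eta,\lambda).
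\end{equation}

\subsection{Regularity near the electrode edges}
A general $H^1$ function has no trace on $\partial E^a$, so we begin with local averages. Let $T^a_r$ and $S_r^a$ be the sets of points in $\Omega$ and $\partial\Omega$, respectively, at distance less than $r$ from $\partial E^a$. For $x\in\partial\Omega$, let $A_rv(x)$ be the mean of $v$ over $\Omega\cap B(x,r)$. This is a continuous function of $x$.

\begin{lemma}
\label{lem:average}
There is $r_0\in(0,1/4)$ such that the following estimates hold for $a\in\Bd$, $v\in H^1(\Omega)$ and $0<r\le r_0$. If $r/2\le r'\le r$ and $X:\partial E\to\partial\Omega$ is continuous with $|X-X_a|\le r$, then
\begin{equation}
\label{eq:av1}
\|A_rv\circ X_a-A_{r'}v\circ X\|_{L^2(\partial E)}\le C\|\nabla v\|_{L^2(T^a_{3r})} .
\end{equation}
Moreover,
\begin{gather}
\|v-A_rv\|_{L^2(S^a_r)}\le Cr^{1/2}\|\nabla v\|_{L^2(T^a_{3r})},\label{eq:av2}\\
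\|A_rv\|_{L^2(S^a_r)}\le Cr^{1/2}\big(\|A_rv\circ X_a\|_{L^2(\partial E)}+\|\nabla v\|_{L^2(T^a_{3r})}\big),\label{eq:av3}\\
\|A_rv\circ X_a\|_{L^2(\partial E)}+r^{-1/2}\|v\|_{L^2(S^a_r)}\le C|\log r|\,\|v\|_{H^1(\Omega)}.\label{eq:av4}
\end{gather}
\end{lemma}

\begin{proof}
Let $x=X_a(y)$ and let $x'\in\partial\Omega$ satisfy $|x-x'|\le2r$. For small $r$, the scaled Poincar\'e and trace inequalities give
$$
r^{n-2}|A_rv(x)-A_{r'}v(x')|^2+\frac1r\int_{\partial\Omega\cap B(x,2r)}|v-A_rv(x)|^2\dd S\le C\int_{\Omega\cap B(x,3r)}|\nabla v|^2 .
$$
Integrate with respect to $y\in\partial E$. Any point belongs to $B(X_a(y),3r)$ for a set of $y$ of measure at most $Cr^{n-2}$. A point of $S_r^a$ belongs to $B(X_a(y),2r)$ for a set of $y$ of measure at least $cr^{n-2}$. Fubini's theorem and the triangle inequality therefore yield \eqref{eq:av1}--\eqref{eq:av3}. Summing \eqref{eq:av1} over the $O(|\log r|)$ dyadic scales between $r$ and $r_0$ bounds the first term of \eqref{eq:av4}. The second term is then bounded by \eqref{eq:av2} and \eqref{eq:av3}.
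\end{proof}

We define the {\em edge trace} by
$$
\tra_av=\lim_{r\to0}A_rv\circ X_a\quad\text{in }L^2(\partial E)
$$
whenever the limit exists. Summing \eqref{eq:av1} over dyadic scales shows that, for $\epsilon>0$ and $r\le r_0$,
\begin{equation}
\label{eq:trace}
\|\tra_av-A_rv\circ X_a\|_{L^2(\partial E)}\le C_\epsilon\sup_{0<\rho\le3r}(r/\rho)^\epsilon\|\nabla v\|_{L^2(T^a_\rho)},
\end{equation}
and that the trace exists if the right-hand side is finite. For continuous $v$ we have $\tra_av=v\circ X_a$. By \eqref{eq:trace}, H\"older's inequality and density, $\tra_0v$ is also the usual trace if $v$ is of class $W^{1,p}$, $p>2$, near $\partial\Omega$. This covers the setting of \cite{Hyvonen14}.

The energy in $T^a_\rho$ will be estimated in a model geometry. Let $Y$ be a compact $(n-2)$-dimensional $C^2$ submanifold of $\R^n$ without boundary, and equip
$$
Z_\rho=Y\times\{(s,\tau)=(r\cos\theta,r\sin\theta)\ |\ 0<r<\rho,\ 0<\theta<\pi\}
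$$
with the product metric. A vector field $G$ has the orthogonal components $G_r$, $G_\theta$ and $G_y$, the last of which is tangent to $Y$. We call $J\in L^2(Z_{r_1})$ {\em solenoidal} if $\int_{Z_{r_1}}J\cdot\nabla\phi=0$ for all $\phi\in H^1(Z_{r_1})$ that vanish at $r=r_1$. Put
$$
D_\mu(G,J)=\mu\big(|G|^2+|J|^2\big)-(1+\mu^2)\,\re(G\cdot\bar J).
$$
In this notation, \eqref{eq:class} reads $D_\alpha(\xi,\lambda^{-1}\sigma\xi)\le0$.

\begin{lemma}
\label{lem:cylinder}
Let $0<\mu<1$, $0<\rho\le r_1$ and $w=\max(r,\rho)^{-2\mu}$. If $G=\nabla v$ with $v\in H^1(Z_{r_1})$ and $J$ is solenoidal, then
$$
\frac{\mu^2(1-\mu)}{1+\mu}\,\rho^{-2\mu}\int_{Z_\rho}|G|^2\le\int_{Z_{r_1}}wD_\mu(G,J)+r_1^{-2\mu}\int_{Z_{r_1}}\big(|G|^2+|J|^2\big).
$$
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle$ denote the mean over $\theta\in(0,\pi)$. Set
$$
v^0=\langle v\rangle,\qquad J^0=(\langle J_r\rangle,0,\langle J_y\rangle),\qquad v^1=v-v^0,\qquad J^1=J-J^0,\qquad G^i=\nabla v^i .
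$$
Fields with different superscripts are orthogonal on each semicircle. Both $J^i$ are solenoidal, because $\int J^0\cdot\nabla\phi=\int J\cdot\nabla\langle\phi\rangle$. With integrals over $Z_{r_1}$, define
$$
W_i=\int w\big(|G^i|^2+|J^i|^2\big),\qquad P_i=\re\!\int w\,G^i\cdot\bar J^i,\qquad b_i=r_1^{-2\mu}\,\re\!\int G^i\cdot\bar J^i .
$$
Testing $\bar J^i$ with $(w-r_1^{-2\mu})v^i$ gives
\begin{equation}
\label{eq:test}
P_i-b_i=2\mu\,\re\!\int_{\{r>\rho\}}w\,r^{-1}v^i\,\bar J^i_r .
\end{equation}

Consider first $i=1$. Wirtinger's inequality for mean-free functions on $(0,\pi)$ gives $\langle|v^1/r|^2\rangle\le\langle|G^1_\theta|^2\rangle$, and so
$$
P_1-b_1\le\mu\int_{\{r>\rho\}}w\big(|G_\theta^1|^2+|J_r^1|^2\big).
$$
Let $Q=|G^1|^2+|J^1|^2-2\mu\,\re(G^1\cdot\bar J^1)$. Apply the inequality
$$
|p|^2+|q|^2-2\mu\,\re(p\bar q)\ge(1-\mu^2)\max(|p|^2,|q|^2)
$$
to each component. It shows that $Q\ge(1-\mu^2)(|G^1_\theta|^2+|J_r^1|^2)$ and also that $Q\ge(1-\mu^2)|G^1|^2$. Hence
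$$
(1-\mu^2)(P_1-b_1)\le\mu\int_{\{r>\rho\}}wQ\le\mu(W_1-2\mu P_1)-\mu(1-\mu^2)\rho^{-2\mu}\int_{Z_\rho}|G^1|^2,
$$
that is,
\begin{equation}
\label{eq:mode1}
\mu(1-\mu^2)\rho^{-2\mu}\int_{Z_\rho}|G^1|^2\le\mu W_1-(1+\mu^2)P_1+(1-\mu^2)b_1 .
\end{equation}

Consider next $i=0$. Let $\|\cdot\|$ be the norm of $L^2(Y)$ and put $g(r)=\int_0^r\varrho\,J_y^0(\cdot,\varrho)\dd\varrho$. Test $J^0$ with $\varphi(y)\int_r^{r_1}\chi(\varrho)\dd\varrho$, where $\chi$ is an arbitrary bounded function. By Fubini's theorem and the separability of $H^1(Y)$, for almost every $r$,
$$
r\int_YJ_r^0(\cdot,r)\,\varphi=\int_Yg(r)\cdot\nabla_y\varphi\qquad\text{for all }\varphi\in H^1(Y).
$$
(For $n=2$ this means that $J^0=0$.) Choosing $\varphi=\bar v^0(\cdot,r)$, we obtain from \eqref{eq:test} that
\begin{equation}
\label{eq:axial}
P_0-b_0\le2\mu\pi\int_\rho^{r_1}r^{-1-2\mu}\|G_y^0(r)\|\,\|g(r)\|\dd r .
\end{equation}
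Expand $0\le\int_\rho^{r_1}r^{-1-2\mu}\|g'-(1+\mu)g/r\|^2\dd r$ and integrate the cross term by parts. This gives the Hardy inequality
\begin{align*}
(1+\mu)^2\int_\rho^{r_1}r^{-3-2\mu}\|g\|^2\dd r&\le\int_\rho^{r_1}r^{1-2\mu}\|J_y^0\|^2\dd r+(1+\mu)\rho^{-2-2\mu}\|g(\rho)\|^2\\
&\le\int_0^{r_1}w\,\|J_y^0\|^2\,r\dd r .
\end{align*}
The last step uses $\|g(\rho)\|^2\le\frac12\rho^2\int_0^\rho\|J^0_y\|^2r\dd r$ and $1+\mu\le2$. The Schwarz inequality in \eqref{eq:axial} now yields $P_0-b_0\le\mu W_0/(1+\mu)$. Therefore
\begin{equation}
\label{eq:mode0}
\frac{\mu^2(1-\mu)}{1+\mu}\,W_0\le\mu W_0-(1+\mu^2)P_0+(1+\mu^2)b_0 .
\end{equation}

Finally, $W_0\ge\rho^{-2\mu}\int_{Z_\rho}|G^0|^2$ and $2|b_0|+2|b_1|\le r_1^{-2\mu}\int(|G|^2+|J|^2)$. The constant on the left of \eqref{eq:mode1} is larger than that in \eqref{eq:mode0}, so adding the two estimates proves the claim.
\end{proof}

\begin{theorem}
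\label{thm:decay}
Let $\sigma\in\Sigma(\alpha,\lambda)$, $a\in\Bd$ and $|I|\le1$, and put $e_a(\rho)=\|\nabla u^a\|_{L^2(T_\rho^a)}$. There is a constant $\epsilon\in(0,\alpha]$ such that
\begin{equation}
\label{eq:decay1}
e_a(\rho)\le C(\rho/r)^\epsilon\big(e_a(r)+r^\alpha\big),\qquad0<\rho\le r\le1 .
\end{equation}
If in addition $\|a\|_{C^2}\le N$, then
\begin{equation}
\label{eq:decay2}
e_a(\rho)\le C\rho^\alpha,\qquad 0<\rho\le1 .
\end{equation}
\end{theorem}

\begin{proof}
We use two kinds of coordinates. If $\|a\|_{C^2}\le N$, take $Y=\partial E^a$ and the tubular coordinates
$$
\Psi(y,s,\tau)=x-\tau\nu(x),\qquad x=\exp_y\big(s\,\nu_{\partial E^a}(y)\big),
$$
where $\exp$ is the exponential map of $\partial\Omega$. This is a $C^1$ chart on some $Z_{r_*}$, and $D\Psi$ differs from an isometry by $O(r)$. The radius $r_*$ and the implied constant are uniform, because $\partial E^a$ is a graph over $\partial E$ with bounded $C^2$ norm.

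For general $a\in\Bd$, let $\Psi_0$ be the above chart for $a=0$. In it, $\partial E^a$ is a graph $s=\varphi_a(y)$ with $\|\varphi_a\|_{C^1}\le Cd$. We then take $Y=\partial E$ and $\Psi(y,s,\tau)=\Psi_0(y,s+\varphi_a(y),\tau)$. In both cases $\Psi$ is uniformly bi-Lipschitz, maps $\{\tau=0\}$ into $\partial\Omega$, and satisfies
\begin{equation}
\label{eq:tubes}
T^a_{\rho/C}\subset\Psi(Z_\rho)\subset T^a_{C\rho},\qquad\rho\le r_*\le 1 .
\end{equation}

Set $G=\nabla(u\circ\Psi)$ and $H=\lambda^{-1}|\det D\Psi|\,D\Psi^{-1}(\sigma\nabla u)\circ\Psi$. Then $|H|\le C|G|$, and $\re(G\cdot\bar H)$ equals $\lambda^{-1}|\det D\Psi|\,\re(\sigma\nabla u\cdot\nabla\bar u)\circ\Psi$. In the first chart, \eqref{eq:class} gives
\begin{equation}
\label{eq:defect}
D_\mu(G,H)\le Cr|G|^2
\end{equation}
with $\mu=\alpha$. In the second chart, $|G|^2+|H|^2\le C\,\re(G\cdot\bar H)$, so \eqref{eq:defect} holds with a sufficiently small $\mu=\epsilon\le\alpha$. The rest of the argument is the same for both charts.

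By \eqref{eq:cem} with $V=0$, we have $\int H\cdot\nabla\phi=\int_{\{\tau=0\}}f\phi$ for test functions $\phi$ vanishing at $r=r_*$, where $|f|\le C(|U|+|u\circ\Psi|)$. Put $\delta=(1-\alpha)/2$. After decreasing $r_*$, \eqref{eq:av4} gives $\int_{\{|s|<\rho\}}|f|^2\le C\rho^{1-\delta}$ for $\rho\le r_*$. Define a vector field $F$ by $F_y=0$ and
\begin{equation}
\label{eq:F}
F_r=-\frac1{\pi r}\int_{-r}^rf(y,s)\dd s,\qquad F_\theta=\frac\theta\pi f(y,-r)-\Big(1-\frac\theta\pi\Big)f(y,r).
\end{equation}
The Schwarz inequality shows that $\int_{Z_\rho}|F|^2\le C\rho^{2-\delta}$. Since $\partial_r(rF_r)+\partial_\theta F_\theta=0$, integration by parts in $r$ and $\theta$ gives $\int F\cdot\nabla\phi=\int_{\{\tau=0\}}f\phi$. Hence $J=H-F$ is solenoidal in $Z_{r_1}$ for every $r_1\le r_*$. By \eqref{eq:defect} and Young's inequality,
$$
D_\mu(G,J)\le Cr^\delta|G|^2+Cr^{-\delta}|F|^2 .
$$

Fix $0<\rho\le r_1\le r_*$. Let $m(\varrho)=\varrho^{-2\mu}\int_{Z_\varrho}|G|^2$, and let $m^*<\infty$ be the maximum of $m$ on $[\rho,r_1]$. For $\varrho\in[\rho,r_1]$, splitting into dyadic shells yields
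$$
\int_{Z_{r_1}}\max(r,\varrho)^{-2\mu}r^\delta|G|^2\le Cr_1^\delta m^*,\qquad\int_{Z_{r_1}}r^{-2\mu-\delta}|F|^2\le Cr_1^{2-2\delta-2\mu}\le Cr_1^{2\alpha-2\mu}.
$$
Applying Lemma~\ref{lem:cylinder} at every such $\varrho$, we find
$$
m^*\le Cr_1^\delta m^*+Cm(r_1)+Cr_1^{2\alpha-2\mu}.
$$
If $r_*$ is small enough, the first term on the right can be absorbed. Thus
$$
\int_{Z_\rho}|G|^2\le C(\rho/r_1)^{2\mu}\Big(\int_{Z_{r_1}}|G|^2+r_1^{2\alpha}\Big).
$$
In view of \eqref{eq:tubes}, the second chart with $r_1$ a small fixed multiple of $r$ gives \eqref{eq:decay1}. The first chart with $r_1=r_*$ gives \eqref{eq:decay2}. The values of $\rho$ not covered in this way are comparable to $r$ and to $1$, respectively, and for them the claims are trivial.
\end{proof}

\subsection{Electrode shape derivatives}
By \eqref{eq:trace} and \eqref{eq:decay1}, the averages $A_ru\circ X_a$ converge to $\tra_au$ in $L^2(\partial E)$ and remain bounded, uniformly in $a\in\Bd$ and $\sigma\in\Sigma(\alpha,\lambda)$. They are holomorphic in $\sigma$, and by \eqref{eq:open} the convergence is locally uniform on $\Sigma$. It follows that $\sigma\mapsto\tra_au$ is holomorphic and that the derivatives converge as well. In particular, $\tra_au'$ exists for every $\kappa\in K$ and is the derivative of $\tra_au$ in the direction $\kappa$.

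We may thus define a bounded linear map $\Lambda(a,\sigma)$ from $C^1(\partial E,\R^n)$ to the operators on $\C_\diamond^M$ by
\begin{equation}
\label{eq:Lambda}
\big(\Lambda(a,\sigma)h\big)I\cdot\tilde I=-\sum_{m=1}^M\frac1{z_m}\int_{\partial E_m}(h\cdot\omega_a)(U_m-\tra_au)(\tilde U_m-\tra_a\tilde u)\dd s .
\end{equation}
It is holomorphic in $\sigma\in\Sigma$ with respect to the operator norm. For $a=0$ and smooth $\sigma$, this is the sampling formula of \cite{Darde12}.

\begin{proposition}
\label{prop:basic}
Let $\sigma\in\Sigma(\alpha,\lambda)$, $a,b\in\Bd$ and $t=\|b-a\|_{C^1}$. Then
\begin{align}
\|R(b,\sigma)-R(a,\sigma)-\Lambda(a,\sigma)(b-a)\|&\le Ct^{1+\mu},\label{eq:basic1}\\
\|\Lambda(b,\sigma)-\Lambda(a,\sigma)\|&\le Ct^\mu\label{eq:basic2}
\end{align}
with $\mu=\epsilon$. If $\|a\|_{C^2}\le N$, both estimates hold with $\mu=\alpha$.
\end{proposition}

\begin{proof}
Assume that $t>0$ and $|I|,|\tilde I|\le1$. In both cases, Theorem~\ref{thm:decay} gives $e_a(\rho)\le C\rho^\mu$. Choose $r=C_0t$, with $C_0$ depending only on the geometry, so that $|X_{a_\tau}-X_a|<r$ along the segment from $a$ to $b$. The symmetric difference of $E_m^a$ and $E_m^b$ then lies in $S_r^a$. Since $d$ is small, $r\le r_0$.

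By \eqref{eq:av4}, the form $B_b-B_a$ has norm at most $Cr|\log r|^2$ on $\mathbb H^1$. The identity $B_b(\bu^b-\bu^a,\bv)=-(B_b-B_a)(\bu^a,\bv)$ and coercivity imply
\begin{equation}
\label{eq:difference}
\|\bu^b-\bu^a\|_{\mathbb H^1}\le Cr|\log r|^2 .
\end{equation}
Take $\bv=\tilde\bu^b$ in the same identity and use the symmetry of $B_b$. Applying \eqref{eq:difference} to $\tilde\bu$, we get
\begin{equation}
\label{eq:reciprocity}
\big(R(b,\sigma)-R(a,\sigma)\big)I\cdot\tilde I=-(B_b-B_a)(\bu^a,\tilde\bu^a)+O\big(r^2|\log r|^4\big).
\end{equation}

Fix $m$ and write $v=U^a_m-u^a$ and $\tilde v=\tilde U^a_m-\tilde u^a$. By \eqref{eq:av2}, \eqref{eq:av3} and the boundedness of the averages noted above,
$$
\|v-A_rv\|_{L^2(S^a_r)}\le Cr^{1/2+\mu},\qquad\|A_rv\|_{L^2(S^a_r)}\le Cr^{1/2}.
$$
By \eqref{eq:av1} and \eqref{eq:trace},
\begin{equation}
\label{eq:shift}
\|A_rv\circ X_{a_\tau}-\tra_av\|_{L^2(\partial E)}\le Cr^\mu,\qquad0\le\tau\le1 .
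\end{equation}
The same bounds hold for $\tilde v$. We may therefore replace $v\tilde v$ by the continuous function $A_rv\,A_r\tilde v$, with an error $O(r^{1+\mu})$ in $L^1(S_r^a)$. Then \eqref{eq:transport}, \eqref{eq:shift} and $|\omega_{a_\tau}-\omega_a|\le Ct$ give
$$
\int_{E_m^b}v\tilde v\dd S-\int_{E^a_m}v\tilde v\dd S=\int_{\partial E_m}\big((b-a)\cdot\omega_a\big)\,\tra_av\ \tra_a\tilde v\dd s+O(t^{1+\mu}).
$$
Substitution in \eqref{eq:reciprocity} proves \eqref{eq:basic1}, since $\mu<1$.

To prove \eqref{eq:basic2}, note that $T^b_{3r}\subset T^a_{4r}$. Hence $e_b(3r)\le e_a(4r)+Cr|\log r|^2\le Cr^\mu$. Applied to $b$, estimate \eqref{eq:decay1} now gives $e_b(\rho)\le C(\rho/r)^\epsilon r^\mu$ for $\rho\le3r$. Write
$$
\tra_bu^b-\tra_au^a=\big(\tra_bu^b-A_ru^b\circ X_b\big)+A_r(u^b-u^a)\circ X_b+\big(A_ru^a\circ X_b-\tra_au^a\big).
$$
In $L^2(\partial E)$, the first term is $O(r^\mu)$ by \eqref{eq:trace}. The second is $O(r|\log r|^3)$ by \eqref{eq:av4} and \eqref{eq:difference}, and the third is $O(r^\mu)$ by \eqref{eq:shift}. As $|U^b-U^a|$ and $\|\omega_b-\omega_a\|_{L^\infty}$ are also $O(t^\mu)$, the claim follows from \eqref{eq:Lambda} and the Schwarz inequality.
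\end{proof}

We can now prove the main result. Conductivity derivatives are measured in the norm of multilinear maps on the whole space $K$.

\begin{theorem}
\label{thm:main}
{\rm (i)} For every $j\in\N_0$, the map $\partial_\sigma^jR$ is continuously Fr\'echet differentiable on $\Bd\times\Sigma$. The shape derivative $\partial_aR=\Lambda$ is holomorphic in $\sigma$, and
$$
\partial_a\partial_\sigma^jR=\partial_\sigma^j\partial_aR .
$$
For all $(a,\sigma)\in\Bd\times\Sigma$, $h\in C^1(\partial E,\R^n)$ and $\kappa\in K$,
\begin{align}
\label{eq:mixed}
\partial_a\partial_\sigma R(a,\sigma)(h,\kappa)I\cdot\tilde I=-\sum_{m=1}^M\frac1{z_m}\int_{\partial E_m}&(h\cdot\omega_a)\Big((U_m'-\tra_au')(\tilde U_m-\tra_a\tilde u)\nonumber\\
&+(U_m-\tra_au)(\tilde U'_m-\tra_a\tilde u')\Big)\dd s,
\end{align}
where the potentials solve \eqref{eq:cem} and \eqref{eq:lin}.

{\rm (ii)} Let $\sigma\in\Sigma(\alpha,\lambda)$ and $a,b\in\Bd$, with $\|a\|_{C^2}\le N$ and $t=\|b-a\|_{C^1}>0$. Then, for all $j\in\N_0$,
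\begin{align}
\big\|\partial_\sigma^j\big(R(b,\sigma)-R(a,\sigma)-\partial_aR(a,\sigma)(b-a)\big)\big\|&\le C^{j+1}j!\,t^{1+\alpha}|\log t|^j,\label{eq:main1}\\
\big\|\partial_\sigma^j\partial_aR(b,\sigma)-\partial_\sigma^j\partial_aR(a,\sigma)\big\|&\le C^{j+1}j!\,t^{\alpha}|\log t|^j,\label{eq:main2}
\end{align}
where $C$ depends only on $\Omega,E,z,\alpha,\lambda$ and $N$.
\end{theorem}

\begin{proof}
Let $\Theta$ be a Banach space valued function that is holomorphic near the closed ball of radius $\varrho$ around $\sigma$ in $K$. Apply Cauchy's formula to $\Theta(\sigma+\sum_i\zeta_i\kappa_i)$ on the torus $|\zeta_i|=\varrho/j$, where $\|\kappa_i\|_{L^\infty}\le 1$ for $i=1,\dots,j$. Since $j^j\le e^jj!$, this gives
\begin{equation}
\label{eq:cauchy}
\|\partial_\sigma^j\Theta(\sigma)\|\le j!\,(e/\varrho)^j\sup_{\|\kappa\|_{L^\infty}\le\varrho}\|\Theta(\sigma+\kappa)\| .
\end{equation}
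We use this for the holomorphic functions
$$
\Theta_1=R(b,\cdot)-R(a,\cdot)-\Lambda(a,\cdot)(b-a),\qquad\Theta_2=\Lambda(b,\cdot)-\Lambda(a,\cdot).
$$

(i) Any $\sigma\in\Sigma$ belongs to some $\Sigma(\alpha,\lambda)$. By \eqref{eq:open}, a ball around $\sigma$ lies in $\Sigma(\alpha/2,\lambda)$. Proposition~\ref{prop:basic} and \eqref{eq:cauchy} show that $\partial_\sigma^j\Theta_1=O(t^{1+\epsilon})$ and $\partial_\sigma^j\Theta_2=O(t^\epsilon)$ on the concentric ball of half the radius, uniformly in $a,b\in\Bd$.

The first bound says that $\partial_\sigma^jR$ is Fr\'echet differentiable in $a$ with derivative $\partial_\sigma^j\Lambda$. The second bound, together with holomorphy in $\sigma$, shows that this derivative is jointly continuous. The other partial derivative $\partial_\sigma^{j+1}R$ is jointly continuous by the first bound with $j+1$ in place of $j$. Hence $\partial_\sigma^jR$ is continuously differentiable. Formula \eqref{eq:mixed} follows from \eqref{eq:Lambda} by the product rule.

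(ii) Since $t\le1/e$, we may take $\eta=\alpha/(2|\log t|)$ in \eqref{eq:open}. The ball of radius $\varrho=c\eta$ around $\sigma$ then lies in $\Sigma(\alpha-\eta,\lambda)$. The constants in Proposition~\ref{prop:basic} are uniform for exponents in $[\alpha/2,\alpha]$, and $t^{-\eta}=e^{\alpha/2}$. Thus $\|\Theta_1\|\le Ct^{1+\alpha}$ and $\|\Theta_2\|\le Ct^\alpha$ on this ball. As $1/\varrho\le C|\log t|$, both claims follow from \eqref{eq:cauchy}.
\end{proof}

Holomorphy implies that the error in linearizing $\partial_aR$ with respect to $\sigma$ is $O(\|\kappa\|_{L^\infty}^2)$. Part (i) therefore contains \cite[Theorem~2.4]{Hyvonen14} as the special case of $a=0$, regular $\sigma$ and interior $\kappa$. The $C^2$ bound in part (ii) concerns only the base configuration. It holds automatically if $a=0$ or $n=2$.

\section{Sharpness of the estimates}
\label{sec:sharp}
The logarithms in Theorem~\ref{thm:main} appear because a conductivity perturbation that reaches an edge can change the exponent of the singularity there. The following example realizes this effect for all $j$ at once.

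\begin{theorem}
\label{thm:sharp}
Let $n\ge2$ and $0<\alpha<1$. There exist a smooth domain $\Omega\subset\R^n$ with two electrodes and $z_1=z_2=1$, real $\sigma\in\Sigma(\alpha,1)$ and $\kappa\in K$, a smooth field $h$, a current pattern $I$ and a number $c_*\ne0$ such that, for every $j\in\N_0$,
$$
\partial_\sigma^j\big(R(th,\sigma)-R(0,\sigma)-t\,\partial_aR(0,\sigma)h\big)(\kappa,\dots,\kappa)I\cdot I=\big(2^{-j}c_*+o(1)\big)\,t^{1+\alpha}(\log t)^j
$$
as $t\to0^+$. Consequently, for no $j$ can the right-hand side of \eqref{eq:main1} or \eqref{eq:main2} be replaced by a function of smaller order in $t$.
\end{theorem}

\begin{proof}
{\em Step 1: The configuration.} Let $(r,\theta)$ be polar coordinates in the half-plane $\R_+^2=\{(s,\tau)\ |\ \tau>0\}$. Identify $\R^2_+$ with the unit disk $\mathbb D$ by the conformal map
$$
x_1+{\rm i}x_2=\frac{1+{\rm i}(s+{\rm i}\tau)}{1-{\rm i}(s+{\rm i}\tau)} .
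$$
For $n=2$, let $\Omega=\mathbb D$, and let $E_1$ and $E_2$ be the images of $-1<s<0$ and $1<s<2$. Let $\sigma$ have the eigenvalue $1/\alpha$ along the images of the rays $\theta={\rm const}$, and $\alpha$ along the images of the semicircles $r={\rm const}$. Let $\kappa$ be the orthogonal projection onto the latter direction. For $n\ge3$, rotate this configuration to obtain
$$
\Omega=\big\{((L+x_1)\vartheta,x_2)\ \big|\ x\in\mathbb D,\ \vartheta\in S^{n-2}\big\},
$$
where $L\ge2$ will be chosen later. In the directions of rotation, $\sigma$ and $\kappa$ have the eigenvalues $1$ and $0$, respectively.

Put $p=((L+x_1)/(L+1))^{n-2}$. Then $3^{2-n}\le p\le1$ and
\begin{equation}
\label{eq:p}
|1-p|\le C\min(r,1)/L .
\end{equation}
Take $I=c_L[1,-1]^{\rm T}$, with $c_L=|S^{n-2}|(L+1)^{n-2}$ for $n\ge3$ and $c_L=1$ for $n=2$. Fix $\gamma$ with $\alpha<\gamma<\min(1,2\alpha)$. We consider the conductivities $\sigma+\zeta\kappa$ for $\zeta$ in a closed complex disk around the origin. The disk is chosen so small that they belong to $\Sigma(\alpha/2,1)$ and
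$$
\beta=\beta(\zeta):=\sqrt{\alpha(\alpha+\zeta)}\qquad\text{satisfies}\qquad\re\beta<\gamma<2\,\re\beta .
$$
All estimates below are uniform in $\zeta$.

By uniqueness, the solution of \eqref{eq:cem} for $a=0$ is rotation invariant. It solves the planar CEM with the weight $p$ in all integrals and the currents $\pm1$. In particular, it is bounded in $H^1(\mathbb D)\oplus\C^2_\diamond$ independently of $L$. By conformal invariance,
$$
\int_{\R^2_+}p\,\varsigma\nabla u\cdot\nabla\phi=\int_\R f\phi\dd s
$$
for compactly supported smooth $\phi$, where $\varsigma={\rm diag}(1/\alpha,\alpha+\zeta)$ in the polar frame. Here $f=2p(U_m-u)/(1+s^2)$ on the $m$th interval and $f=0$ elsewhere, and $\int_{-1}^0f=-\int_1^2f=1$.

Let $F$ be given by \eqref{eq:F}; it vanishes for $r>2$. With $\mathcal F=F+(1-p)\varsigma\nabla u$, we obtain
\begin{equation}
\label{eq:planar}
\int_{\R_+^2}\varsigma\nabla u\cdot\nabla\phi=\int_{\R^2_+}\mathcal F\cdot\nabla\phi,\qquad\int_{\R_+^2}(1+r^{-2\gamma})|\mathcal F|^2\le C .
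\end{equation}
The bound follows from \eqref{eq:p} and from $\int_{\{r<\rho\}}|F|^2\le C\rho^2|\log\rho|^2$ for small $\rho$, which is a consequence of the planar case of \eqref{eq:av4}.

{\em Step 2: Expansion at the edge.} Write $\ell=\log r$ and $u=\sum_{k\ge0}u_k(\ell)\cos k\theta$, and set
$$
g_k=-\frac{2\alpha}\pi\int_0^\pi r\mathcal F_r\cos k\theta\dd\theta,\qquad \tilde g_k=-\frac{2\alpha}\pi\int_0^\pi r\mathcal F_\theta\sin k\theta\dd\theta .
$$
Since $u$ has finite energy, $u_0'\in L^2(\R)$ and $u_k\in H^1(\R)$ for $k\ge1$; in this step, primes denote derivatives in $\ell$. By \eqref{eq:planar}, the function $u_0'+g_0/2\in L^2(\R)$ is constant and hence zero. For $k\ge1$ we get $-u_k''+k^2\beta^2u_k=g_k'+k\tilde g_k$, so that
$$
u_k=\mathcal G_k'*g_k+k\,\mathcal G_k*\tilde g_k,\qquad\mathcal G_k(\ell)=\frac{e^{-k\beta|\ell|}}{2k\beta}.
$$

For $k\ge2$, the functions $k^2e^{-\gamma\ell}\mathcal G_k$ and $ke^{-\gamma\ell}\mathcal G_k'$ are uniformly bounded in $L^1(\R)$, because $\gamma<2\,\re\beta$. Moreover, $k^2\beta^2\mathcal G_k-\mathcal G_k''$ is the Dirac mass. Young's convolution inequality therefore gives
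$$
\int_\R e^{-2\gamma\ell}\big(|u_k'|^2+k^2|u_k|^2\big)\dd\ell\le C\int_\R e^{-2\gamma\ell}\big(|g_k|^2+|\tilde g_k|^2\big)\dd\ell .
$$
The kernel $\mathcal G_1-e^{\beta\ell}/(2\beta)$ has the same properties, since it vanishes for $\ell<0$ and $\re\beta<\gamma$. Hence the estimate also holds for $k=1$ with $u_1-c_1e^{\beta\ell}$ in place of $u_1$, where
\begin{equation}
\label{eq:c1}
c_1=\frac1{2\beta}\int_\R e^{-\beta\ell}(\beta g_1+\tilde g_1)\dd\ell=\frac\alpha{\pi\beta}\int_{\R^2_+}\mathcal F\cdot\nabla\big(r^{-\beta}\cos\theta\big).
\end{equation}
These integrals converge absolutely by \eqref{eq:planar}. Summing over $k$, we find that $\hat u=u-c_1r^\beta\cos\theta$ satisfies $\int r^{-2\gamma}|\nabla\hat u|^2\le C$.

By the Poincar\'e inequality, the means of $\hat u$ over the half-disks $\{r<\rho\}$ converge at the rate $\rho^\gamma$. The scaled trace inequality then provides $c_0=c_0(\zeta)$ such that
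\begin{equation}
\label{eq:expansion}
\big\|U_1-u(s,0)-c_0+c_1\,{\rm sign}(s)|s|^\beta\big\|_{L^2(-\rho,\rho)}\le C\rho^{1/2+\gamma},\qquad\rho\le1 .
\end{equation}
Averaging over $(0,\rho)$ and letting $\rho\to0$ exhibits first $c_0$ and then $c_1$ as uniform limits of holomorphic functions of $\zeta$. Both are therefore holomorphic and bounded.

{\em Step 3: The coefficients do not vanish.} Let $\zeta=0$. The problem is then real, and $c_L(U_1-U_2)=B_0(\bu,\bu)>0$. The function $u$ is the unique real minimizer of $v\mapsto B_0((v,U),(v,U))$. Truncation to $[U_2,U_1]$ does not increase this functional, so $U_2\le u\le U_1$. Thus $f\ge0$ on $(-1,0)$ and $f\le0$ on $(1,2)$.

Insert \eqref{eq:F} in \eqref{eq:c1}. The component $F_r$ does not contribute, and $\int_0^\pi F_\theta\sin\theta\dd\theta=f(-r)-f(r)$. The remaining part of $\mathcal F$ contributes $O(1/L)$ by \eqref{eq:p}, since $\min(r,1)r^{-1-\alpha}\in L^2(\R^2_+)$. Hence
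$$
c_1(0)=\frac1\pi\int_0^\infty r^{-\alpha}\big(f(r)-f(-r)\big)\dd r+O(1/L)\le-\frac1\pi+O(1/L).
$$
Fix $L$ so large that $c_1(0)<0$. Averaging \eqref{eq:expansion} over $(-\rho,0)$ and using $u\le U_1$, we get
$$
0\le c_0(0)+c_1(0)\frac{\rho^\alpha}{1+\alpha}+O(\rho^\gamma).
$$
As $\gamma>\alpha$, this forces $c_0(0)>0$.

{\em Step 4: Moving the edge.} Let $h$ be the last Cartesian basis vector on the component of $\partial E_1$ that corresponds to $s=0$, and let $h=0$ on the rest of $\partial E$. The field $th$ moves the point $x=(1,0)$ to $(\sqrt{1-t^2},t)$. It thus adds to $E_1$ the interval $0\le s<s_t$, where $s_t=t/2+O(t^3)$. By \eqref{eq:reciprocity}, \eqref{eq:p}, \eqref{eq:expansion} and $2\,\re\beta>\gamma$,
\begin{align*}
\big(R(th,\sigma+\zeta\kappa)-R(0,\sigma+\zeta\kappa)\big)I\cdot I&=-c_L\int_0^{s_t}(U_1-u)^2\frac{2p}{1+s^2}\dd s+O\big(t^2|\log t|^4\big)\\
&=-c_Lc_0^2\,t+\frac{4c_Lc_0c_1}{1+\beta}\Big(\frac t2\Big)^{1+\beta}+O(t^{1+\gamma}).
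\end{align*}
The term linear in $t$ is the one given by the shape derivative. The remainder is holomorphic in $\zeta$, so its derivatives at $\zeta=0$ are also $O(t^{1+\gamma})$. Since $\beta(0)=\alpha$ and $\beta'(0)=1/2$, differentiating $j$ times at $\zeta=0$ proves the asserted expansion with
$$
c_*=\frac{2^{1-\alpha}c_L\,c_0(0)\,c_1(0)}{1+\alpha}\ne0 .
$$

This shows that \eqref{eq:main1} is sharp. If the left-hand side of \eqref{eq:main2} were $o(t^\alpha|\log t|^j)$ for $a=0$ and $b=th$, integration in $t$ would contradict the expansion.
\end{proof}

\section{Bayesian design and optimal electrode positions}
\label{sec:Bayes}
We return to the design problem of \cite{Hyvonen14}, with real contact impedances and currents. The conductivity is parametrized as $\sigma_*+\sum_kx_k\kappa_k$, with a real prior mean $\sigma_*\in\Sigma(\alpha,\lambda)$ and finitely many real basis functions $\kappa_k\in K$. Let $\mathcal J(a)$ be the matrix whose $k$th column collects the vectors $\partial_\sigma R(a,\sigma_*)(\kappa_k)I$ for the applied current patterns $I$. For Gaussian prior and noise with fixed positive definite covariances, the linearized model has the posterior covariance
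$$
\Gamma_*(a)=\big(\mathcal J(a)^{\rm T}\Gamma_{\rm noise}^{-1}\mathcal J(a)+\Gamma_{\rm pr}^{-1}\big)^{-1}.
$$
The A- and D-optimality criteria minimize the trace and the logarithm of the determinant of $\Gamma_*(a)$, respectively.

\begin{corollary}
\label{cor:design}
Let $\psi(a)$ be either of these two functionals. Then $\psi$ is continuously Fr\'echet differentiable on $\Bd$, and $\psi'$ is given by the chain rule with $\partial_a\mathcal J$ evaluated from \eqref{eq:mixed}. For $a$, $b$ and $t$ as in Theorem~{\rm\ref{thm:main}(ii)},
$$
\|\psi'(b)-\psi'(a)\|\le Ct^\alpha|\log t|,
$$
where $C$ also depends on the basis functions, the currents and the covariances.
\end{corollary}

\begin{proof}
Both functionals are smooth functions of the entries of $\mathcal J$. The maps $\mathcal J$ and $\partial_a\mathcal J$ are bounded on $\Bd$ by \eqref{eq:cauchy}. The claims thus follow from Theorem~\ref{thm:main} with $j=1$.
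\end{proof}

The gradient underlying the algorithm of \cite{Hyvonen14} is therefore the true gradient for the continuum forward model. This holds also when the basis functions reach the boundary or the prior mean is discontinuous at an electrode edge.

\section{Conclusions}
\label{sec:conc}
The measurement map of the CEM and all of its conductivity derivatives are continuously differentiable with respect to the electrode boundaries for every bounded elliptic conductivity, and the derivatives commute. At configurations with $C^2$ edges, the optimal modulus of continuity of $\partial_\sigma^j\partial_aR$ over the class $\Sigma(\alpha,\lambda)$ is $t^\alpha|\log t|^j$, independently of the dimension.

The extremal conductivity in Section~\ref{sec:sharp} is anisotropic, and we do not claim that the exponent is optimal among isotropic conductivities. Convergence of finite element approximations of \eqref{eq:mixed} has not been considered here.

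\end{document}
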